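# A Short Proof of Sample-Optimal Convergence for Structured Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a structured sparse vector from the magnitudes of Gaussian measurements. Jagatap and Hegde showed that alternating minimization, started near the signal, converges linearly with the same order of samples as the corresponding linear problem. We give a short proof of their theorem. The error caused by wrongly estimated signs is dominated by a convex function, and a convex function is bounded at the center of a ball by its average over that ball. One planar integral and Markov's inequality therefore control the error at all nearby points and at all scales. The only result we quote is the textbook bound on the singular values of a Gaussian matrix, which is needed for the linear solver alone.

## 1 Introduction

**Motivation:** Let $\mathbf{x}^*$ belong to a structured sparsity model $\mathcal{M}_s\subset\mathbb{R}^n$, and suppose that we observe

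$$y_i=|\mathbf{a}_i^\top\mathbf{x}^*|,\qquad i=1,\dots,m,$$

where the rows $\mathbf{a}_i^\top$ of $\mathbf{A}\in\mathbb{R}^{m\times n}$ are independent standard Gaussian vectors. Quadratic observations reduce to these by taking square roots. The Model-based CoPRAM algorithm of Jagatap and Hegde [1] guesses the missing signs from its current estimate, passes the resulting linear system to a sparse solver, and repeats. The main theorem of [1] says that, near $\pm\mathbf{x}^*$, every round shrinks the error by a constant factor.

The difficulty is the *phase error*, the part of the linear system corrupted by wrong signs. It is a discontinuous function of the estimate. Since the estimate depends on $\mathbf{A}$, it must be bounded uniformly, and the bound must be proportional to the distance from $\mathbf{x}^*$, however small that distance is.

Several arguments for such bounds are known.

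- The proof in [1] follows Zhang and Liang [2]. It combines a Lipschitz cutoff, a numerically evaluated expectation, Bernstein's inequality, an $\epsilon$-net, and a uniform estimate for rank-two matrices from [3].
- The earlier analysis of CoPRAM [4] relies on an empirical process estimate of Soltanolkotabi [5].
- For unstructured signals, Waldspurger [6, Lemma 3.3] shows that few measurements can be badly affected, and that every small set of measurements carries little energy. This is the most elementary earlier route we know. It requires two probabilistic estimates, each uniform over subsets of the rows.
- Hand, Leong and Voroninski [7] use uniform concentration of a discontinuous matrix-valued function.

Recently, Chen and Maleki [8] obtained instance-optimal guarantees for a related thresholding algorithm through a restricted approximate invertibility condition.

**Our contributions:** We prove the theorem of [1] for the same algorithm and models, with a radius and a contraction factor at least as good as those given there. Our phase error bound uses no net, chaining, Lipschitz estimate, union bound over rows, or quoted concentration inequality. We also analyze the sparse solver directly, in a few lines. A single inner iteration per round turns out to suffice.

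**Techniques:** If a sign is wrong at $\mathbf{x}$, then it is wrong by a large margin at a point $\mathbf{z}$ farther along the ray from $\mathbf{x}^*$ through $\mathbf{x}$. Hence the phase error at $\mathbf{x}$ is dominated by a squared hinge loss at $\mathbf{z}$. The exponential of this loss is convex, so its supremum over a ball is controlled by its integral over a slightly larger ball. The expectation of that integral can be computed pointwise.

The ingredients have precedents. Rescaling the error to a fixed radius appears in [2], and the squared hinge is a standard surrogate for sign errors. Averaging an exponential moment and applying Jensen's inequality is the PAC-Bayesian device for convex losses [9, Section 2.2]; see [10] for a related use with random matrices. For the solver, we borrow the comparison of residuals from Blumensath's analysis of iterative projection [11], and the pruning bound from Needell and Tropp [12]. We have not seen the phase error treated by convexity and averaging before.

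## 2 Background

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb{R}^S$ is the subspace of vectors supported in $S\subseteq[n]$.

### 2.1 Structured sparsity

For $k\in\{s,2s,4s\}$, let $\mathbb{M}_k$ be a family of supports of size at most $k$. Put

$$\mathcal{M}_k=\bigcup_{S\in\mathbb{M}_k}\mathbb{R}^S,\qquad N=\operatorname{card}(\mathbb{M}_{4s}).$$

The families are related in the usual way: for $k=s,2s$, the union of any two members of $\mathbb{M}_k$, possibly equal, lies in a member of $\mathbb{M}_{2k}$. This places no restriction on $\mathbb{M}_s$, since one can take unions of two and of four of its members, as in [13]. It also holds when $\mathbb{M}_k$ consists of all rooted subtrees with at most $k$ nodes.

### 2.2 Model-based CoSaMP

Given a matrix $\boldsymbol{\Phi}$ and data $\mathbf{u}$, one step of Model-based CoSaMP [13] maps $\mathbf{x}\in\mathcal{M}_s$ to $\mathbf{x}^+$ as follows, with ties broken arbitrarily.

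1. Let $\mathbf{d}$ be a nearest point of $\mathcal{M}_{2s}$ to $\mathbf{g}=\boldsymbol{\Phi}^\top(\mathbf{u}-\boldsymbol{\Phi}\mathbf{x})$.
2. Let $\mathbf{b}$ minimize $\|\mathbf{u}-\boldsymbol{\Phi}\mathbf{b}\|$ among vectors supported in $\operatorname{supp}(\mathbf{x})\cup\operatorname{supp}(\mathbf{d})$.
3. Let $\mathbf{x}^+$ be a nearest point of $\mathcal{M}_s$ to $\mathbf{b}$.

The projections are exact, as in the results of [13] on which the proof in [1] rests. We write the model restricted isometry property as

$$\big|\|\boldsymbol{\Phi}\mathbf{v}\|^2-\|\mathbf{v}\|^2\big|\le\eta^2\|\mathbf{v}\|^2\qquad\text{for all }\mathbf{v}\in\mathcal{M}_{4s}.\tag{1}$$

It will follow from the one result that we quote.

**Fact 2.1** ([14, Theorem II.13]; [15, Corollary 5.35]). *Let $k\le m$ and $\tau\ge0$. With probability at least $1-2e^{-\tau^2/2}$, every singular value of an $m\times k$ standard Gaussian matrix is within $\sqrt{k}+\tau$ of $\sqrt m$.*

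### 2.3 Phaseless signal recovery

The data do not distinguish $\mathbf{x}^*$ from $-\mathbf{x}^*$, so error is measured by $\operatorname{dist}(\mathbf{x},\mathbf{x}^*)=\min_\pm\|\mathbf{x}\pm\mathbf{x}^*\|$. Set $\boldsymbol{\Phi}=\mathbf{A}/\sqrt m$. Guessing the signs from an estimate $\mathbf{x}$ gives the linear data

$$\mathbf{u}=\frac{\operatorname{sign}(\mathbf{A}\mathbf{x})\circ\mathbf{y}}{\sqrt m}=\boldsymbol{\Phi}\mathbf{x}^*+\mathbf{e},$$

where $\circ$ is the entrywise product and $\mathbf{e}$ is the phase error. A correct sign gives $e_i=0$, and always $|e_i|\le2y_i/\sqrt m$. So, for any convention $\operatorname{sign}(0)\in[-1,1]$,

$$\|\mathbf{e}\|^2\le\mathcal{E}(\mathbf{x},\mathbf{x}^*):=\frac4m\sum_{i=1}^m y_i^2\,\mathbf{1}\{(\mathbf{a}_i^\top\mathbf{x})(\mathbf{a}_i^\top\mathbf{x}^*)\le0\}.\tag{2}$$

## 3 Algorithm

**Algorithm 1** Model-based CoPRAM, descent stage [1]

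**Input:** $\mathbf{A}$, $\mathbf{y}$ and $\mathbf{x}^0\in\mathcal{M}_s$. For $t=0,1,2,\dots$:

1. Set $\mathbf{u}\leftarrow\operatorname{sign}(\mathbf{A}\mathbf{x}^t)\circ\mathbf{y}/\sqrt m$.
2. Starting from $\mathbf{x}^t$, run any number $L\ge1$ of Model-based CoSaMP steps on $(\boldsymbol{\Phi},\mathbf{u})$. Call the result $\mathbf{x}^{t+1}$.

### 3.1 Convergence of Model-based CoPRAM

**Theorem 3.1.** *Let $0<\delta_0<1/256$ and $\rho_0=16\sqrt{\delta_0}<1$. There are constants $C,\gamma>0$, depending only on $\delta_0$, with the following property. Fix $\mathbf{x}^*\in\mathcal{M}_s$ and let*

$$m>C\big(s+\log\operatorname{card}(\mathbb{M}_{4s})\big).$$

*With probability greater than $1-e^{-\gamma m}$, for every $\mathbf{x}^0\in\mathcal{M}_s$ with $\operatorname{dist}(\mathbf{x}^0,\mathbf{x}^*)\le\delta_0\|\mathbf{x}^*\|$, the iterates of Algorithm 1 obey*

$$\operatorname{dist}(\mathbf{x}^{t+1},\mathbf{x}^*)\le\rho_0\operatorname{dist}(\mathbf{x}^t,\mathbf{x}^*)\qquad\text{for all }t\ge0.\tag{3}$$

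This is Theorem 3.1 of [1], with two points made precise.

- The statement in [1] has $\operatorname{card}(\mathbb{M}_{4s})$ without the logarithm. Our hypothesis is weaker, and it is the one needed for the application to trees.
- The statement in [1] describes the radius only by $0<\delta_0<1$. Its proof takes $\delta_0=0.0035$ and reports $\rho_0\approx0.96$ for $L=5$. At that radius we obtain $\rho_0<0.95$ for every $L\ge1$. Section 3.2 shows that the statement cannot be read as covering every $\delta_0<1$.

**Proof sketch:** One solver step leaves an error of about $4\|\mathbf{e}\|$ at most (Lemma A.1). The next lemma gives $\|\mathbf{e}\|\le\sqrt{15\delta_0}\,\operatorname{dist}(\mathbf{x}^t,\mathbf{x}^*)$, and $4\sqrt{15}<16$. Appendix A contains the complete proofs.

**Lemma 3.2.** *Fix $\mathbf{x}^*\in\mathcal{M}_s$ and $0<\delta\le1/100$. Except with probability at most $31^{4s}Ne^{-\delta m/24}$,*

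$$\mathcal{E}(\mathbf{x},\mathbf{x}^*)\le15\,\delta\,\|\mathbf{x}-\mathbf{x}^*\|^2\qquad\text{for all }\mathbf{x}\in\mathcal{M}_s\text{ with }\|\mathbf{x}-\mathbf{x}^*\|\le\delta\|\mathbf{x}^*\|.\tag{4}$$

As in [1], the tree model is a special case.

**Corollary 3.3.** *For signals supported on rooted subtrees of a binary tree with at most $s$ nodes, the conclusion of Theorem 3.1 holds whenever $m>7Cs$.*

### 3.2 Initialization of Model-based CoPRAM

The theorem is uniform in $\mathbf{x}^0$, so the initial point may be computed from the same data. Like the theorem in [1], it does not assert that any particular initializer reaches the required radius.

Some restriction on $\delta_0$ is necessary. Take the model with the single support $\{1,2\}$, and in those coordinates let $\mathbf{x}^*=(1,0)$ and $\mathbf{x}^0=\cos\theta\,(\cos\theta,\sin\theta)$, where $0<\theta<\pi/2$. Then $\operatorname{dist}(\mathbf{x}^0,\mathbf{x}^*)=\sin\theta<1$, and $\mathbf{x}^1$ is the least squares solution on $\{1,2\}$. By the law of large numbers, as $m\to\infty$,

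$$\mathbf{x}^1\to\mathbb{E}\big[\,|a_1|\operatorname{sign}(a_1\cos\theta+a_2\sin\theta)\,(a_1,a_2)\big],$$

with $a_1,a_2$ independent standard Gaussians. As $\theta\to\pi/2$, this limit tends to $(0,2/\pi)$, whose distance from $\pm\mathbf{x}^*$ exceeds $1$. So for $\delta_0$ near $1$, the first round can increase the error with probability tending to one.

## 4 Conclusions

Local convergence of Model-based CoPRAM follows from the restricted isometry property and one exponential moment of a convex function. Lemma 3.2 does not involve the solver, so it also applies to other solvers, such as those with approximate projections. Any update into $\mathcal{M}_s$ that satisfies $\|\mathbf{x}^+-\mathbf{x}^*\|\le\alpha\|\mathbf{x}-\mathbf{x}^*\|+\beta\|\mathbf{e}\|$ with $\alpha<1$ gives the factor $\alpha+\beta\sqrt{15\delta_0}$, which is below $1$ for small $\delta_0$.

## A Appendix

We treat the solver first, then the phase error, and then combine the two.

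**Lemma A.1.** *Suppose that (1) holds with $0<\eta\le1/2$. Let $\mathbf{x},\mathbf{x}^*\in\mathcal{M}_s$ and $\mathbf{u}=\boldsymbol{\Phi}\mathbf{x}^*+\mathbf{e}$, with $\mathbf{e}$ arbitrary. Put $D=\|\mathbf{x}-\mathbf{x}^*\|+\|\mathbf{e}\|$. Then one Model-based CoSaMP step gives*

$$\|\mathbf{x}^+-\mathbf{x}^*\|\le\frac{4(\|\mathbf{e}\|+\eta D)}{\sqrt{1-\eta^2}}.$$

*Proof.* Let $\mathbf{h}=\mathbf{x}^*-\mathbf{x}\in\mathcal{M}_{2s}$. Since $\mathbf{d}$ is the orthogonal projection of $\mathbf{g}$ onto a subspace,

$$\|\mathbf{d}\|^2=\langle\mathbf{g},\mathbf{d}\rangle=\langle\boldsymbol{\Phi}\mathbf{h}+\mathbf{e},\boldsymbol{\Phi}\mathbf{d}\rangle\le(1+\eta^2)D\|\mathbf{d}\|.$$

Hence $\|\mathbf{d}\|^2+\|\mathbf{h}\|^2\le4D^2$. Expanding the square gives

$$\|\mathbf{u}-\boldsymbol{\Phi}(\mathbf{x}+\mathbf{v})\|^2=c+\|\mathbf{v}-\mathbf{g}\|^2+\big(\|\boldsymbol{\Phi}\mathbf{v}\|^2-\|\mathbf{v}\|^2\big),$$

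where $c$ does not depend on $\mathbf{v}$. Compare $\mathbf{v}=\mathbf{d}$ with $\mathbf{v}=\mathbf{h}$, using $\|\mathbf{d}-\mathbf{g}\|\le\|\mathbf{h}-\mathbf{g}\|$ and (1). Since $\mathbf{x}+\mathbf{d}$ is feasible in the least squares problem for $\mathbf{b}$,

$$\|\mathbf{u}-\boldsymbol{\Phi}\mathbf{b}\|^2\le\|\mathbf{u}-\boldsymbol{\Phi}(\mathbf{x}+\mathbf{d})\|^2\le\|\mathbf{e}\|^2+4\eta^2D^2.$$

Now $\mathbf{b}-\mathbf{x}^*\in\mathcal{M}_{4s}$, so

$$\sqrt{1-\eta^2}\,\|\mathbf{b}-\mathbf{x}^*\|\le\|\boldsymbol{\Phi}\mathbf{b}-\mathbf{u}\|+\|\mathbf{e}\|\le2\|\mathbf{e}\|+2\eta D.$$

Finally, $\|\mathbf{x}^+-\mathbf{b}\|\le\|\mathbf{x}^*-\mathbf{b}\|$ implies $\|\mathbf{x}^+-\mathbf{x}^*\|\le2\|\mathbf{b}-\mathbf{x}^*\|$. □

*Proof of Lemma 3.2.* Both sides of (4) vanish at $\mathbf{x}=\mathbf{x}^*$, which also settles the case $\mathbf{x}^*=\mathbf{0}$. By scaling, assume $\|\mathbf{x}^*\|=1$. Let $\sigma_i=\operatorname{sign}(\mathbf{a}_i^\top\mathbf{x}^*)$, which is $\pm1$ almost surely. Put $r=3.1\,\delta$ and define

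$$q_i(\mathbf{z})=\max\{0,-\sigma_i\mathbf{a}_i^\top\mathbf{z}\}^2,\qquad W(\mathbf{z})=\exp\Big(\frac1{4r^2}\sum_{i=1}^m q_i(\mathbf{z})\Big).$$

These are convex functions of $\mathbf{z}$.

**Step 1: a fixed point.** Fix $\mathbf{z}$ with $\|\mathbf{z}-\mathbf{x}^*\|\le r$, and let $\theta$ be its angle with $\mathbf{x}^*$. Then $\|\mathbf{z}\|\sin\theta\le r$ and $\|\mathbf{z}\|\cos\theta\ge1-r$. If $\theta=0$, then $q_i(\mathbf{z})=0$. Otherwise, project $\mathbf{a}_i$ onto the plane spanned by $\mathbf{x}^*$ and $\mathbf{z}$. The projection has a uniform direction and an independent length $R$, with $\mathbb{E}e^{\lambda R^2}=(1-2\lambda)^{-1}$ for $\lambda<1/2$.

We have $q_i(\mathbf{z})=0$ unless the direction lies in one of two opposite arcs of length $\theta$. Parametrize each arc by the angle $\varphi\in[0,\theta]$ from its endpoint orthogonal to $\mathbf{z}$. There

$$q_i(\mathbf{z})=r^2R^2v^2,\qquad\text{where}\quad v=\frac{\|\mathbf{z}\|\sin\varphi}{r}\in[0,1],\quad\frac{dv}{d\varphi}\ge\frac{1-r}{r}.$$

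Averaging over $R$ gives $\mathbb{E}e^{R^2v^2/4}=(1-v^2/2)^{-1}\le1+v^2$. Averaging over the direction then gives

$$\mathbb{E}\,e^{q_i(\mathbf{z})/(4r^2)}\le1+\frac1\pi\int_0^\theta v^2\,d\varphi\le1+\frac{r}{\pi(1-r)}\int_0^1v^2\,dv\le1+\frac r9,$$

because $\pi(1-r)\ge3$. By independence of the rows, $\mathbb{E}W(\mathbf{z})\le e^{mr/9}$.

**Step 2: averaging.** For each $S\in\mathbb{M}_{4s}$ containing $\operatorname{supp}(\mathbf{x}^*)$, let $B_S$ be the ball in $\mathbb{R}^S$ of radius $r$ about $\mathbf{x}^*$. Let $Z$ be the sum, over these $S$, of the average of $W$ on $B_S$. Step 1 and Fubini's theorem give $\mathbb{E}Z\le Ne^{mr/9}$. By Markov's inequality,

$$31^{4s}Z\le e^{mr/8},\tag{5}$$

except with probability at most $31^{4s}Ne^{-mr/72}\le31^{4s}Ne^{-\delta m/24}$. Assume (5) from now on.

Take such an $S$ and any $\mathbf{z}\in\mathbb{R}^S$ with $\|\mathbf{z}-\mathbf{x}^*\|=3\delta$. The ball in $\mathbb{R}^S$ of radius $\delta/10$ about $\mathbf{z}$ lies in $B_S$ and fills a fraction $31^{-|S|}$ of it. By convexity, $W(\mathbf{z})$ is at most the average of $W$ on this small ball. Since $W\ge0$, that average is at most $31^{4s}Z$. Using (5) and taking logarithms,

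$$\frac1m\sum_{i=1}^m q_i(\mathbf{z})\le\frac{r^3}{2}\le15\,\delta^3.\tag{6}$$

**Step 3: extrapolation.** Let $\mathbf{x}\in\mathcal{M}_s$ with $\Delta=\|\mathbf{x}-\mathbf{x}^*\|\in(0,\delta]$. Put

$$\kappa=3\delta/\Delta\ge3,\qquad\mathbf{z}=\mathbf{x}^*+\kappa(\mathbf{x}-\mathbf{x}^*).$$

Some $S\in\mathbb{M}_{4s}$ contains the supports of both $\mathbf{x}$ and $\mathbf{x}^*$, so (6) applies to $\mathbf{z}$. If the index $i$ is counted in (2), then $\sigma_i\mathbf{a}_i^\top\mathbf{x}\le0$, and therefore

$$-\sigma_i\mathbf{a}_i^\top\mathbf{z}=(\kappa-1)y_i-\kappa\,\sigma_i\mathbf{a}_i^\top\mathbf{x}\ge\frac{2\kappa}{3}y_i=\frac{2\delta}{\Delta}y_i.$$

Thus $4y_i^2\le(\Delta/\delta)^2q_i(\mathbf{z})$. Summing over these indices and applying (6) gives $\mathcal{E}(\mathbf{x},\mathbf{x}^*)\le15\,\delta\Delta^2$. □

*Proof of Theorem 3.1.* Set $\eta=\sqrt{\delta_0}/20$, $\gamma=\eta^4/144$ and $C=15/\gamma$, so that $\gamma m>15(s+\log N)$.

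For each $S\in\mathbb{M}_{4s}$, apply Fact 2.1 to the columns of $\mathbf{A}$ in $S$, with $\tau=2\sqrt{\gamma m}\ge\sqrt{4s}$. Except with probability at most $2Ne^{-2\gamma m}$, all the corresponding submatrices of $\boldsymbol{\Phi}$ have singular values within $4\sqrt\gamma=\eta^2/3$ of $1$. This implies (1). Next apply Lemma 3.2 with $\delta=\delta_0$, noting that $\delta_0/24\ge2\gamma$. Then (1) and (4) both hold, except with probability at most

$$(2+31^{4s})Ne^{-2\gamma m}\le e^{15s}Ne^{-2\gamma m}<e^{-\gamma m}.$$

We work on this event. Since $\mathcal{E}(\mathbf{x},-\mathbf{x}^*)=\mathcal{E}(-\mathbf{x},\mathbf{x}^*)$, the bound (4) also holds with $-\mathbf{x}^*$ in place of $\mathbf{x}^*$.

Suppose that $\Delta=\operatorname{dist}(\mathbf{x}^t,\mathbf{x}^*)\le\delta_0\|\mathbf{x}^*\|$, and choose the sign of $\mathbf{x}^*$ so that $\Delta=\|\mathbf{x}^t-\mathbf{x}^*\|$. By (2) and (4), the phase error of round $t$ satisfies $\|\mathbf{e}\|\le\sqrt{15\delta_0}\,\Delta\le\Delta$. For any $\mathbf{x}\in\mathcal{M}_s$ within $\Delta$ of $\mathbf{x}^*$, Lemma A.1 applies with $D\le2\Delta$. As $\eta<1/320$, it gives

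$$\|\mathbf{x}^+-\mathbf{x}^*\|\le\frac{4(\sqrt{15}+0.1)}{\sqrt{1-\eta^2}}\sqrt{\delta_0}\,\Delta\le16\sqrt{\delta_0}\,\Delta=\rho_0\Delta.$$

The inner loop starts within $\Delta$ of $\mathbf{x}^*$, and $\rho_0<1$, so every inner step ends within $\rho_0\Delta$ of $\mathbf{x}^*$. This proves (3) for round $t$. It also gives $\operatorname{dist}(\mathbf{x}^{t+1},\mathbf{x}^*)\le\delta_0\|\mathbf{x}^*\|$, and induction on $t$ completes the proof. □

*Proof of Corollary 3.3.* A rooted subtree is determined by recording, in breadth-first order, which of each node's two children it contains. After padding with zeros, this takes $8s$ bits for a subtree with at most $4s$ nodes. Hence $N\le2^{8s}$ and $s+\log N\le7s$. □

## References

[1] G. Jagatap and C. Hegde. Towards sample-optimal methods for solving random quadratic equations with structure. In *Proc. IEEE Int. Symp. Inform. Theory (ISIT)*, 2018.

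[2] H. Zhang and Y. Liang. Reshaped Wirtinger flow for solving quadratic system of equations. In *Adv. Neural Inf. Proc. Sys. (NIPS)*, pages 2622–2630, 2016.

[3] Y. Chen and E. Candès. Solving random quadratic systems of equations is nearly as easy as solving linear systems. In *Adv. Neural Inf. Proc. Sys. (NIPS)*, pages 739–747, 2015.

[4] G. Jagatap and C. Hegde. Sample-efficient algorithms for recovering structured signals from magnitude-only measurements. arXiv:1705.06412, 2017.

[5] M. Soltanolkotabi. Structured signal recovery from quadratic measurements: Breaking sample complexity barriers via nonconvex optimization. arXiv:1702.06175, 2017.

[6] I. Waldspurger. Phase retrieval with random Gaussian sensing vectors by alternating projections. arXiv:1609.03088, 2016.

[7] P. Hand, O. Leong, and V. Voroninski. Optimal sample complexity of subgradient descent for amplitude flow via non-Lipschitz matrix concentration. arXiv:2011.00288, 2020.

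[8] J. Chen and A. Maleki. Instance optimal sparse recovery from nonlinear observations: A unified framework. arXiv:2609.02120, 2026.

[9] P. Alquier. User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216, 2021.

[10] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields*, 166:1175–1194, 2016.

[11] T. Blumensath. Sampling and reconstructing signals from a union of linear subspaces. arXiv:0911.3514, 2009.

[12] D. Needell and J. Tropp. CoSaMP: Iterative signal recovery from incomplete and inaccurate samples. *Appl. Comput. Harmon. Anal.*, 26(3):301–321, 2009.

[13] R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory*, 56(4):1982–2001, 2010.

[14] K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume I, pages 317–366. North-Holland, 2001.

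[15] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027, 2010.
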